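# Computational Limits of Locating Unknown Intervention Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Squires, Wang and Uhler showed that unknown intervention targets are identifiable under direct $\mathcal I$-faithfulness. We determine how much of this information can be extracted in polynomial time, in the worst case over DAGs. We consider mean shifts in linear Gaussian models on $p$ variables, with one known target and at most $\ell$ off-targets. The parameters are polynomially bounded and direct $\mathcal I$-faithfulness holds with a small inverse-polynomial margin, so polynomially many samples determine all targets. A procedure has level $\alpha$ if it rules out each true target with probability at most $\alpha$. For $\ell=1$, we give a polynomial-time procedure of level $\alpha$ that rules out $(1+\alpha)p/2-O(1)$ variables in expectation. Unless NP = RP, this cannot be increased by $p^\delta$ for any $\delta>0$. For $\ell\ge2$, the corresponding limit is $\alpha p$, which random guessing attains. Under the randomized exponential time hypothesis, neither limit can be exceeded by $\omega(\log p)$. Unconditionally, an algorithm that uses only independence and invariance tests needs $\Omega(2^p)$ of them to locate one off-target under direct $\mathcal I$-faithfulness.

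## 1 INTRODUCTION

An experiment meant to perturb one variable often perturbs a few others. Gene editing is the standard example. Before such data are used for causal structure learning, one would like to know which variables were hit, or at least to have a short list of suspects.

Squires et al. (2020) proved two results about this problem. First, the targets are identifiable under *direct $\mathcal I$-faithfulness*, which says that no conditioning set makes a target look invariant. Second, their permutation search UT-IGSP is consistent under the stronger *$\mathcal I$-faithfulness*, which forbids every invariance that the graph does not imply. They note that using the first result directly may involve all $2^{p-1}$ conditioning sets of a variable.

It is natural to ask whether the weaker assumption admits an efficient algorithm when there are only a few off-targets. The extra invariances that it allows look harmless, since each of them correctly certifies a non-target. We show that they can hide even a single off-target, and we find how short a list of suspects can be computed efficiently.

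Our contributions concern Gaussian mean shifts with one known target, polynomially bounded parameters and an inverse-polynomial margin.

- With one off-target, a polynomial-time algorithm rules out at least $(p-3)/2$ variables from samples, for every DAG (Theorem 1).
- For small enough margins, the fraction one half is optimal unless NP = RP. With two off-targets, no polynomial-time procedure improves on random guessing by $p^\delta$ variables, under the same hypothesis. These bounds hold even if the exact parameters are supplied. For procedures that see only samples, they hold even under $\mathcal I$-faithfulness (Theorem 2).
- Under direct $\mathcal I$-faithfulness with no margin imposed, $q$ exact independence and invariance tests improve on guessing by at most $\log_2(pq)+4$ variables, already for one off-target (Theorem 3).

All lower bounds are worst-case statements, and their instances use complete DAGs.

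## 2 PRELIMINARIES AND RELATED WORK

### 2.1 Shift interventions

Let $X=W^\top X+\mathcal E$ be a linear structural equation model on a DAG $\mathcal G$ with node set $[p]$. The noise terms are independent centered Gaussians with positive variances. A *shift intervention* with targets $I$ adds a nonzero constant to $\mathcal E_i$ for each $i\in I$. The resulting *shift model* has distributions
$$f^{\rm obs}=\mathcal N(0,\Sigma),\qquad f^1=\mathcal N(\mu,\Sigma).$$
One target $s\in I$ is known, and the others are *off-targets*. Squires et al. (2020) use interventions of this type in their main simulations.

For a positive definite $K$, a vector $v$ and $i\notin S$, define the *residual* and the partial covariance
$$r_{K,v}(i\mid S)=v_i-K_{iS}K_{SS}^{-1}v_S,\qquad K_{ij\mid S}=r_{K,Ke_j}(i\mid S).$$
We write $r=r_{\Sigma,\mu}$. The conditional law of $X_Q$ given $X_S$ is the same under $f^{\rm obs}$ and $f^1$ exactly when $r(i\mid S)=0$ for all $i\in Q$.

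For a permutation $\pi$, let $\mathrm{pre}_\pi(i)$ be the set of predecessors of $i$, and put
$$I_\pi=\{i: r(i\mid \mathrm{pre}_\pi(i))\ne0\}.$$
Regressing each variable on its predecessors shows that $(\Sigma,\mu)$ comes from a shift model with targets $I_\pi$ on the complete DAG ordered by $\pi$. The law $f^{\rm obs}$ is faithful to a complete DAG exactly when no partial covariance $\Sigma_{ij\mid S}$ with $i,j\notin S$ vanishes.

### 2.2 Faithfulness and screening

The next two assumptions are those of Squires et al. (2020), specialized to one shift intervention.

**Assumption 1 (direct $\mathcal I$-faithfulness).** We have $r(t\mid S)\ne0$ for all $t\in I$ and all $S\not\ni t$.

**Assumption 2 ($\mathcal I$-faithfulness).** The law $f^{\rm obs}$ is faithful to $\mathcal G$. Moreover, after adding a source $\zeta$ with children $I$, we have $r(i\mid S)=0$ only if $S$ d-separates $i$ from $\zeta$.

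Under Assumption 1, the targets are exactly the variables that have no vanishing residual. We use a quantitative version.

**Definition 1.** Fix positive integers $\ell,c$ and put $\Lambda=p^c$. The class $\mathcal M_{\ell,c}$ consists of the shift models with at most $\ell$ off-targets such that

- the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$, and $\|\mu\|\le\Lambda$;
- $|r(t\mid S)|\ge1/\Lambda$ for all $t\in I$ and all $S\not\ni t$.

**Definition 2.** A *screening procedure* is a randomized algorithm that outputs a set $B\subseteq[p]$ of *cleared* variables. It has *level* $\alpha$ on a class if $\mathbb P(t\in B)\le\alpha$ for every model in the class and every $t\in I$. Its *yield* is the infimum of $\mathbb E|B|$ over the models in the class with $p$ variables.

Clearing each variable with probability $\alpha$ has level $\alpha$ and yield $\alpha p$. A polynomial-time procedure that works from samples reads polynomially many of them, each to polynomially many bits.

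### 2.3 Target estimation and its complexity

For a single shifted variable, Li et al. (2025) prove identifiability using permutations and Cholesky factors. Schkoda and Janzing (2025) locate that variable by intersecting the supports of $\mu$ and $\Sigma^{-1}\mu$. Our algorithm starts from the same two screens. Guo et al. (2026) identify several shifted variables under a condition implied by Assumption 1, by enumerating DAGs or parent sets.

Varici et al. (2021) use marginal and full-conditional screens for variance changes, followed by a subset search that is exponential in the worst case. Yang et al. (2024) need only polynomially many tests, once the intervened noise terms have been recovered from heterogeneous data.

The closest hardness result is due to Gu et al. (2025). They prove that finding an invariant linear predictor in two environments is NP-hard. Like us, they use uniquely satisfiable formulas to keep the solution identifiable. Their problem does not bound the number of mechanisms that change. In our instances only two or three noise means change, one of them at a known variable, and the lower bounds are matched by algorithms.

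Zhang et al. (2024) and Franquesa Monés et al. (2026) prove exponential lower bounds on the number of independence tests needed to verify a Markov equivalence class. Theorem 3 borrows their idea of a conditioning set that the algorithm fails to try. In our instances, however, the equivalence class is known in advance.

## 3 SCREENING UNDER DIRECT $\mathcal I$-FAITHFULNESS

### 3.1 Preliminaries

We use three identities.

**(R1) Conditioning.** For disjoint $S,T$, the number $r_{K,v}(i\mid S\cup T)$ is the residual of $i$ given $T$ for the matrix $(K_{jk\mid S})_{j,k}$ and the vector $(r_{K,v}(j\mid S))_j$. This is block elimination.

**(R2) Duality.** If $T$ is the complement of $S\cup\{i\}$, then
$$r_{K,v}(i\mid S)=K_{ii\mid S}\; r_{K^{-1},K^{-1}v}(i\mid T).$$
By block inversion, each side equals $K_{ii\mid S}$ times the $i$th entry of $K_{UU}^{-1}v_U$, where $U=S\cup\{i\}$.

**(R3) Perturbation.** Let $a$ be $K_{SS}^{-1}v_S$ padded with zeros. If $K-M$ is positive definite, then
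$$r_{K-M,v}(i\mid S)=r_{K,v}(i\mid S)+r_{K-M,Ma}(i\mid S).$$
To see this, write $v=(K-M)a+(v-Ka)+Ma$. The first summand has residual zero, and the second vanishes on $S$.

We also need estimates of the parameters. Put $\varepsilon=1/(100p\Lambda^6)$. On $\mathcal M_{\ell,c}$, Gaussian concentration gives estimates with
$$\|\hat\Sigma-\Sigma\|\le\varepsilon,\qquad\|\hat\mu-\mu\|\le\varepsilon\tag{1}$$
from polynomially many samples, with probability at least $1-2^{-p}$. By (R3), every estimated residual then has error at most
$$(1+4\Lambda^2)(1+\Lambda^2)\varepsilon\le1/(10\Lambda).$$
We say that $(i,S)$ *passes* if $|r_{\hat\Sigma,\hat\mu}(i\mid S)|<1/(2\Lambda)$. Under (1), every vanishing residual passes and no target ever passes.

### 3.2 Main results

> **Algorithm 1 (one off-target).**
>
> 1. Let $Z=\{i:(i,\emptyset)\text{ passes}\}$ and $Z'=\{i:(i,[p]\setminus\{i\})\text{ passes}\}$.
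> 2. Let $\mathcal V$ be the span of $\hat\mu$, the vectors $\hat\Sigma e_i$ for $i\in Z\cup\{s\}$, and the vectors $e_i$ for $i\in Z'\cup\{s\}$.
> 3. Let $R$ be the set of $j\notin Z\cup Z'\cup\{s\}$ such that $e_j$ or $\hat\Sigma e_j$ lies within distance $\vartheta=2\Lambda^4\varepsilon$ of $\mathcal V$.
> 4. Return $B=[p]\setminus(R\cup\{s\})$.

**Theorem 1.** *Consider a model in $\mathcal M_{\ell,c}$ and estimates satisfying (1).*

*(a) If $\ell=1$, Algorithm 1 runs in polynomial time, clears no target, and clears at least $(p-3)/2$ variables.*

*(b) For any $b\le p-\ell-1$, one can clear $b$ variables and no target by checking at most $2^b(p+1)^{\ell+2}$ pairs $(i,S)$.*

*(c) Checking all pairs recovers $I$.*

*Proof.* (a) The running time is clear, and $Z\cup Z'$ contains no target. Suppose there is an off-target. Fix a topological order, and let $t_1$ be the earlier target and $t_2$ the later one.

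The structural equations give $\Sigma=LL^\top$ and $\mu=Lz$, with $L$ lower triangular and $z$ supported on $\{t_1,t_2\}$. Hence $\mu$ vanishes before $t_1$, and $\Sigma^{-1}\mu=L^{-\top}z$ vanishes after $t_2$. So the variables before $t_1$ lie in $Z$. By (R2), the variables after $t_2$ lie in $Z'$.

Put $a=z_{t_1}L^{-\top}e_{t_1}$ and $a'=z_{t_2}Le_{t_2}$. Then
$$\mu=\Sigma a+a',\qquad \operatorname{supp}a\subseteq Z\cup\{t_1\},\qquad \operatorname{supp}a'\subseteq Z'\cup\{t_2\}.$$
The residual of a target $t$ given its predecessors is $L_{tt}z_t$. This gives $|a_{t_1}|\ge\Lambda^{-2}$ and $|a'_{t_2}|\ge\Lambda^{-1}$. Also $\|a\|\le\Lambda^2$, so
$$\|\hat\mu-\hat\Sigma a-a'\|\le2\Lambda^2\varepsilon.$$
If $s=t_1$, all terms of this expression other than $a'_{t_2}e_{t_2}$ lie in $\mathcal V$. If $s=t_2$, all terms other than $a_{t_1}\hat\Sigma e_{t_1}$ do. In both cases the off-target belongs to $R$.

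It remains to bound $|R|$. For each $j\in R\cup Z\cup Z'\cup\{s\}$, choose one of $e_j,\hat\Sigma e_j$ that lies within $\vartheta$ of $\mathcal V$. A linear combination of the chosen vectors has the form $x=\hat\Sigma u+u'$, where $u$ and $u'$ have disjoint supports. Therefore
$$u^\top x=u^\top\hat\Sigma u\ge\|u\|^2/(2\Lambda).$$
It follows that $\|u\|\le2\Lambda\|x\|$, and then $\|u\|+\|u'\|\le7\Lambda^2\|x\|$.

If the projections of the chosen vectors onto $\mathcal V$ were dependent, some unit coefficient vector would give $\|x\|\le\vartheta\sqrt p$. This is impossible because $7\Lambda^2\vartheta\sqrt p<1$. Thus
$$|R|+|Z\cup Z'|+1\le\dim\mathcal V\le|Z|+|Z'|+3.$$
Hence $|R|\le|Z\cap Z'|+2\le|B|+2$. Since $|R|+|B|=p-1$, the bound follows.

(b) Start with $B=\emptyset$. Check all pairs $(i,B'\cup T)$ with $B'\subseteq B$, $|T|\le\ell+1$ and $i\notin B\cup T$. Add one passing $i$ to $B$, and repeat until $|B|=b$. The topologically first non-target outside $B$ has all its predecessors in $B\cup I$, so some pair passes in every round. Summing over the rounds gives the count.

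(c) Every non-target passes given its predecessors, and no target passes. ∎

Suppose $b$ variables have been cleared in this way. For fixed rational $\alpha\in(0,1)$ and large $p$, clear each remaining variable with probability $\alpha-2^{-p}$. The procedure has level $\alpha$ and yield at least $\alpha p+(1-\alpha)b-o(1)$. Put
$$\beta_1=\frac{1+\alpha}2,\qquad\beta_\ell=\alpha\quad(\ell\ge2).$$
Polynomial time therefore achieves yield $\beta_1p-O(1)$ for $\ell=1$. For fixed $\ell\ge2$, it achieves $\beta_\ell p+c'\log p$ for any constant $c'$.

## 4 LOWER BOUNDS

### 4.1 Preliminaries

The *size* of a 3-CNF formula is its number of variables plus its number of clauses. The *randomized exponential time hypothesis* (rETH) says that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{\delta v})$.

Consider the task of finding the satisfying assignment of a uniquely satisfiable 3-CNF formula of size $n$.

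- **(F1)** If this takes randomized polynomial time, then NP = RP (Valiant and Vazirani, 1986).
- **(F2)** If this takes randomized time $O(2^{\delta n})$ for every $\delta>0$, then rETH fails.

Calabro et al. (2008) prove (F2) with $n$ replaced by the number of variables $v$. The sparsification lemma of Impagliazzo et al. (2001) gives our form. In time $2^{\delta v}\mathrm{poly}(v)$, it writes a formula as an equivalent disjunction of at most $2^{\delta v}$ formulas of size $O_\delta(v)$. Each of these still has at most one satisfying assignment.

An *input* consists of a 3-CNF formula $\phi$ of size $n$ and $m\ge2$ distinct strings $\sigma_1,\dots,\sigma_m\in\{0,1\}^k$. We view the strings as assignments to the first $k$ variables. The input is *valid with index $\tau$* if $\phi$ has exactly one satisfying assignment and this assignment extends $\sigma_\tau$.

**Proposition 1.** *There are an absolute constant $c_0$ and a polynomial-time construction with the following properties. Given $\ell\in\{1,2\}$ and an input, it returns a rational pair $(\Sigma,\mu)$, with $\Sigma$ positive definite, on $p=2m+1+n'$ variables. Here $n'\le4n$ depends only on $\phi$. The variables include $s$ and disjoint blocks $C_1,\dots,C_m$ of size $\ell$ that avoid $s$.*

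*If the input is valid with index $\tau$, the pair comes from a model in $\mathcal M_{\ell,c_0}$ with targets $\{s\}\cup C_\tau$. Its DAG is complete, $f^{\rm obs}$ is faithful, and all inequalities of Definition 1 are strict. For $\ell=2$, also $\|\Sigma-\mathrm{Id}\|<1/p$.*

The proof is in Supplementary Material A–C.

### 4.2 Main results

**Theorem 2.** *Fix $\ell\ge1$, $c\ge c_0$ and $\alpha\in[0,1)$. Consider a polynomial-time screening procedure in either of two settings.*

*(i) It receives $(\Sigma,\mu)$ exactly. It is evaluated on the rational models in $\mathcal M_{\ell,c}$ whose $f^{\rm obs}$ is faithful to a complete DAG.*

*(ii) It receives only samples. It is evaluated on the models in $\mathcal M_{\ell,c}$ that have a complete DAG and satisfy Assumption 2.*

*Suppose that it has level $\alpha$ and yield at least $\beta_\ell p+h(p)$ for all large $p$. If $h(p)=p^\delta$ for some $\delta>0$, then NP = RP. If $h(p)/\log p\to\infty$, then rETH fails. For $\ell\ge2$, the models may further be restricted to $\|\Sigma-\mathrm{Id}\|<1/p$.*

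*Proof.* The classes increase with $\ell$, so we may assume $\ell\le2$.

*Step 1: the guarantees hold on valid inputs.* This is immediate in setting (i). For setting (ii), regard $\zeta$ as a standard Gaussian parent of the targets, with the shifts as edge weights. By (R3) with $M=-\mu\mu^\top$,
$$\operatorname{Cov}(\zeta,X_i\mid X_S)=\frac{r(i\mid S)}{1+\mu_S^\top\Sigma_{SS}^{-1}\mu_S}.$$
Almost all parameters of a linear Gaussian model on a fixed DAG are faithful (Spirtes et al., 2000, Theorem 3.2). So each valid model of Proposition 1 is a limit of models that satisfy Assumption 2 and have the same targets. These eventually belong to the class, because the inequalities are strict.

The law of a fixed number of samples is continuous in the parameters, in total variation. Hence both guarantees pass to the limit. The rounded samples can be simulated in polynomial time with total variation error $2^{-p}$, which is negligible below.

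*Step 2: discarding one string.* Choose $m$ so that $h(p)\ge4n+2$. Call the $\ell m$ variables in the blocks *candidates*. There are $m+1+n'$ other variables if $\ell=1$, and $1+n'$ if $\ell=2$.

In both cases, on a valid input, the expected number of cleared candidates is at least $\alpha\ell m+1$. So some candidate is cleared with probability at least $\alpha+1/(2m)$. Each target is cleared with probability at most $\alpha$.

By Hoeffding's inequality, $O(m^2\log(nm))$ independent runs estimate all these probabilities within $1/(5m)$, except with probability $1/(10nm)$. The most frequently cleared candidate then lies in a block $C_j$ with $j\ne\tau$. We discard $\sigma_j$. Every run is cut off at its time bound, so this step discards a string on invalid inputs too.

*Step 3: solving the formula.* We use prefix pruning, a standard device in the study of membership comparable sets (Ogihara, 1995). Let $\phi$ be uniquely satisfiable. Keep a list of strings of equal length, starting with the empty string. For each variable in turn, replace every string by its two extensions. Then, while the list has at least $m$ strings, apply Step 2 to $m$ of them.

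If the true prefix is among these $m$ strings, the input is valid, and the prefix survives except with probability $1/(10nm)$. Otherwise it cannot be discarded. There are at most $nm$ discards. So with probability at least $0.9$, the final list contains the satisfying assignment. The total time is polynomial in $m$ and $n$.

If $h(p)=p^\delta$, we can take $m$ polynomial in $n$, and (F1) applies. If $h(p)/\log p\to\infty$, then $m=\lceil2^{\delta n}\rceil$ works for every fixed $\delta>0$ and all large $n$. The time is then $2^{O(\delta n)}$, and (F2) applies. ∎

The theorem also limits what any search over permutations can achieve. In setting (i), the UT-IGSP score of $\pi$ equals $\binom p2+|I_\pi|$.

**Corollary 1.** *Let $\delta>0$ and assume NP $\ne$ RP. In setting (i) with $\ell=2$, some permutation has $|I_\pi|\le3$, but no polynomial-time algorithm finds one with $|I_\pi|\le p-p^\delta$ on all large models.*

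*Proof.* A topological order has $I_\pi=I$. Assumption 1 gives $I\subseteq I_\pi$ for every $\pi$, so clearing the complement of $I_\pi$ has level zero. Apply Theorem 2. ∎

**Remark 1.** The two settings of Theorem 2 cannot be merged. Under Assumption 2, exact residuals give $I$ in polynomial time for fixed $\ell$. Indeed, for an ancestral set $S$, we have $r(i\mid S)=0$ exactly when no target outside $S$ equals $i$ or is an ancestor of $i$. Guess the targets in topological order. Starting from $S=\emptyset$, alternately add all variables with zero residual and the next guessed target. The correct guess clears every non-target, and no guess clears a target.

We now turn to algorithms that, like UT-IGSP, see the model only through tests. A *test* returns the exact truth value of a conditional independence statement in either distribution, or of an invariance statement $f^1(x_Q\mid x_S)=f^{\rm obs}(x_Q\mid x_S)$.

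**Theorem 3.** *Let $p\ge3$. Consider the shift models with one off-target that satisfy Assumption 1 and whose $f^{\rm obs}$ is faithful to a complete DAG. Let an adaptive randomized algorithm use at most $q\ge1$ tests.*

*(a) If it has level $\alpha$, its yield is at most $\alpha p+\log_2(pq)+4$.*

*(b) If it names the off-target with probability at least $2/3$ on every such model, then $q\ge2^p/48$.*

*Proof.* Partition the variables into $\{s\}$, $C$ and $D$, with $|D|=b\le p-3$. For each $t\in C$ and $A\subseteq D$, Supplementary Material D gives a model in the class with off-target $t$. In this model, every test has a default answer that does not depend on $(t,A)$, except for invariance tests with $S\cap D=A$.

Run the algorithm on the default answers. By averaging, there is a set $A$ such that this run makes an exceptional test with probability at most $q2^{-b}$. For this $A$ and every $t$, the default run and the true run differ with probability at most $q2^{-b}$.

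For (a), the default run clears each $t\in C$ with probability at most $\alpha+q2^{-b}$. So the true runs satisfy
$$\mathbb E|B|\le b+1+\alpha p+2pq2^{-b}.$$
Take $b=\lceil\log_2(pq)\rceil$. If this exceeds $p-3$, the claim is trivial.

For (b), take $b=p-3$, so that $|C|=2$. The default run names some $t\in C$ with probability at most $1/2$. Hence $2/3\le1/2+q2^{3-p}$. ∎

## 5 DISCUSSION

Direct $\mathcal I$-faithfulness identifies the targets, but unless NP = RP it does not make them efficiently computable, even with one off-target. In that case linear algebra clears half of the variables, while polynomially many tests can safely clear only logarithmically many. With a second off-target, the advantage of linear algebra disappears under rETH.

The lower bounds need large parent sets. If the in-degree is at most $d$, then $O(p^{d+1})$ tests find all targets, so our results do not conflict with the reported speed of UT-IGSP on sparse graphs. The hard models lie on or very near violations of Assumption 2, and we make no claim about randomly drawn parameters.

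Two questions remain open. We have not optimized $c_0$, and we do not know the thresholds for constant margins. We also do not know whether Algorithm 1 has an analogue for interventions other than mean shifts.

## References

Bosznay, Á. P. (1989). On the lower estimation of non-averaging sets. *Acta Math. Hungar.* 53.

Calabro, C., Impagliazzo, R., Kabanets, V., and Paturi, R. (2008). The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. *J. Comput. Syst. Sci.* 74.

Franquesa Monés, M., Zhang, J., and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

Gu, Y., Fang, C., Xu, Y., Guo, Z., and Fan, J. (2025). Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354.

Guo, X., Xie, F., Li, Z., Li, J., Zeng, Y., Geng, Z., Cai, R., and Zhang, K. (2026). Discovering multiple root causes with few anomalous samples: a causal graphical approach under mean-shift interventions. arXiv:2612.09795.

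Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*.

Li, J., Chu, B. B., Scheller, I. F., Gagneur, J., and Maathuis, M. H. (2025). Root cause discovery via permutations and Cholesky decomposition. arXiv:2410.12151.

Ogihara, M. (1995). Polynomial-time membership comparable sets. *SIAM J. Comput.* 24.

Schkoda, D. and Janzing, D. (2025). Root cause analysis of outliers in unknown cyclic graphs. arXiv:2510.06995.

Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.

Squires, C., Wang, Y., and Uhler, C. (2020). Permutation-based causal structure learning with unknown intervention targets. *UAI*. arXiv:1910.09007.

Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47.

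Varici, B., Shanmugam, K., Sattigeri, P., and Tajer, A. (2021). Scalable intervention target estimation in linear models. *NeurIPS*.

Yang, Y., Salehkaleybar, S., and Kiyavash, N. (2024). Learning unknown intervention targets in structural causal models from heterogeneous data. *AISTATS*.

Zhang, J., Shiragur, K., and Uhler, C. (2024). Membership testing in Markov equivalence classes via independence query oracles. *AISTATS*.

# Supplementary Material

## A Encoding a Formula in Conditioning Sets

Both constructions contain a set $D$ of variables on which $\mu$ and $\Sigma^{-1}\mu$ vanish. Any of these variables can be placed at the start or at the end of the order without becoming a target. The remaining variables will have an explanation with few targets when the part of $D$ placed first encodes the satisfying assignment.

**Conventions.** Let $\eta=p^{-c_1}$ and $\epsilon=p^{-c_2}$. We choose the integer $c_1$ large, and then $c_2$ much larger.

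- In expansions in $\eta$, the notation $O(\cdot)$ hides a fixed power of $p$.
- In expansions in $\epsilon$, it hides a fixed power of $p/\eta$.

These powers do not depend on the input or on the conditioning set. Every matrix inverted in an expansion has smallest eigenvalue at least $1/(2p)$, so the error terms follow from the Neumann series. A quantity is *visible* if its absolute value is at least $p^{-c'}$ for an absolute constant $c'$. We write $\mathbf 1$ for the all-ones vector and $J=\mathbf 1\mathbf 1^\top$.

**The graph.** We use the usual reduction from satisfiability to independent sets (Karp, 1972). The elements of $D$ come in groups and are labelled by partial assignments.

- For each variable $x_t$ and each sign $\pm$, there is a group $\{(t,0,\pm),(t,1,\pm)\}$. The label of $(t,v,\pm)$ is $x_t=v$.
- For each clause, there is a group with one element per literal, labelled by the value that makes the literal true.
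- For $\ell=1$ only, there is a group $\{d_1,\dots,d_m\}$, where $d_j$ has label $\sigma_j$.

The first two kinds contribute $n'\le4n$ elements. Join two elements if they share a group or have conflicting labels. Let $H$ be the adjacency matrix and $\kappa$ the number of groups.

A *key* is an independent set of size $\kappa$. It meets every group once, so its labels form a satisfying assignment. On a valid input, keys exist, and the labels of every key agree with the unique satisfying assignment.

**Recognizing keys.** Put
$$\Gamma=\mathrm{Id}+\eta(J+H),\qquad g_0=\frac{\kappa}{1+\eta\kappa},\qquad \Delta_A=\mathbf 1^\top\Gamma_{AA}^{-1}\mathbf 1-g_0 .$$
For a key $A$, we have $\Gamma_{AA}^{-1}=\mathrm{Id}-\eta J/(1+\eta\kappa)$, and so $\Delta_A=0$. If an arbitrary set $A$ spans $e(A)$ edges, then
$$\Delta_A=|A|-\kappa-\eta\big(|A|^2-\kappa^2+2e(A)\big)+O(\eta^2).$$
Hence $|\Delta_A|\ge\eta$ whenever $A$ is not a key.

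**Lemma 1.** *Let $K$ be symmetric with $\|K-\mathrm{Id}\|\le1/4$. Let $w$ and $u_d$, for $d\in D$, be vectors whose norms are at most a fixed power of $p$. Define a centered Gaussian vector $(Y,U)$ by*
$$\operatorname{Cov}(U)=\Gamma,\qquad \operatorname{Cov}(Y,U_d)=\epsilon w+\epsilon^2u_d,\qquad \operatorname{Cov}(Y)=K+\epsilon^2g_0ww^\top .$$
*Its covariance has eigenvalues in $[1/2,2]$. Put $K_A=\operatorname{Cov}(Y\mid U_A)$ and $\gamma=\epsilon^3/(1+\eta\kappa)$.*

*(a) For every $A\subseteq D$, we have $K_A=K-\epsilon^2\Delta_Aww^\top+O(\epsilon^3)$.*

*(b) If $A$ is a key and $\bar u=\sum_{d\in A}u_d$, then*
$$K_A=K-\gamma(w\bar u^\top+\bar uw^\top)-\epsilon^4\sum_{d\in A}u_du_d^\top+\epsilon\eta\gamma\,\bar u\bar u^\top .$$

*(c) For $d\notin A$, we have $\operatorname{Cov}(Y,U_d\mid U_A)=\epsilon\rho w+O(\epsilon^2)$ for some $\rho=\rho(d,A)\in[1/2,2]$.*

*(d) For distinct $d,d'\notin A$, the variables $U_d,U_{d'}$ are correlated given $U_A$ and any linear functions of $(Y,\xi)$. Here $\xi$ is Gaussian and independent of $(Y,U)$.*

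*Proof.* The covariance is an $O(\epsilon)$ perturbation of $K\oplus\Gamma$, which gives the eigenvalue bound. Parts (a) and (b) follow by expanding the Schur complement. Part (c) holds with $\rho=r_{\Gamma,\mathbf 1}(d\mid A)=1+O(\eta)$.

For (d), we have $\Gamma_{dd'\mid A}=\eta(1+H_{dd'})+O(\eta^2)$. The further conditioning subtracts a positive semidefinite matrix. This matrix is dominated by the one obtained from conditioning on all of $Y$, which is $O(\epsilon^2)$. ∎

All parameters below are rational and computable in polynomial time, whether or not the input is valid. When discussing targets, we assume that it is valid with index $\tau$.

## B Proof of Proposition 1 for One Off-Target

### B.1 Construction

Let $C=[m]$ and $C_j=\{j\}$. Put $P=\mathrm{Id}-J/m$ and $\theta_j=j^2+m^3j$. Apply Lemma 1 to $Y=(y,V)\in\mathbb R\times\mathbb R^m$ with
$$K=\mathrm{Id},\qquad w=(1,\theta),\qquad u_{d_j}=(0,-me_j),$$
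and with $u_d=0$ for all other $d$. Let $\xi$ be an independent standard Gaussian. Define
$$X_s=\xi+y,\qquad X_C=PV+\gamma(\xi+2y)\mathbf 1,\qquad X_D=U.$$
Let $\Sigma=\operatorname{Cov}(X)$ and $\mu=\operatorname{Cov}(X,\xi)$. Thus $\mu_s=1$, $\mu_C=\gamma\mathbf 1$ and $\mu_D=0$.

Since $\xi=2X_s-\mathbf 1^\top X_C/(m\gamma)$, the vector $\nu=\Sigma^{-1}\mu$ satisfies
$$\nu_s=2,\qquad\nu_C=-\mathbf 1/(m\gamma),\qquad\nu_D=0.$$
We also have $y=X_s-\xi$ and $PV=PX_C$. So the map $(\xi,y,PV,U)\mapsto X$ is a bijection, and both it and its inverse have polynomially bounded norm. Hence $\|\Sigma\|$, $\|\Sigma^{-1}\|$ and $\|\mu\|$ are polynomially bounded.

### B.2 Regression within $C$

For a conditioning set $S$, write $A=S\cap D$ and $Q=C\setminus S$. Given $U_A$, and also given $(U_A,X_s)$, the covariance of $X_C$ is $P+O(\epsilon^2)$. Proper principal submatrices of $P$ have smallest eigenvalue at least $1/m$.

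Therefore, for $j\in Q$, the residual of a vector $z\in\mathbb R^m$ at $j$ given $C\setminus Q$ is
$$\lambda(z)+O(\epsilon^2\|z\|),\qquad\text{where }\ \lambda(z)=z_j+\frac1{|Q|}\sum_{i\in C\setminus Q}z_i .\tag{S.1}$$
Here $\lambda(\mathbf 1)=m/|Q|\ge1$. Moreover,
$$|\lambda(P\theta)|\ge1/m\qquad\text{if }|Q|\ge2.\tag{S.2}$$
Indeed,
$$-|Q|\,\lambda(P\theta)=\sum_{i\in Q}(\theta_i-\theta_j)=(m^3+2j)\sum_{i\in Q}(i-j)+\sum_{i\in Q}(i-j)^2 .$$
The last sum lies strictly between $0$ and $m^3$, so the total is a nonzero integer. The choice of $\theta$ follows the parabola construction of non-averaging sets by Bosznay (1989).

### B.3 The targets

Put $v=\operatorname{Var}(y\mid U_A)=1+O(\epsilon^2)$ and $b=\operatorname{Cov}(PV,y\mid U_A)$. Then
$$\operatorname{Cov}(X_C,X_s\mid U_A)=b+\gamma(1+2v)\mathbf 1,\qquad \big(r(j\mid A\cup\{s\})\big)_{j\in C}=-\frac{b+\gamma v\mathbf 1}{1+v}.$$
By Lemma 1(a), $b=-\epsilon^2\Delta_AP\theta+O(\epsilon^3)$ for every $A$. A key contains $d_\tau$, so for a key Lemma 1(b) gives $v=1$ and $b=\gamma(me_\tau-\mathbf 1)$. Thus
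$$\big(r(j\mid A\cup\{s\})\big)_{j\in C}=-\tfrac12m\gamma\,e_\tau\qquad\text{for every key }A.\tag{S.3}$$

Fix a key $A$ and take the order
$$\pi:\quad A,\ \ s,\ \ C\setminus\{\tau\},\ \ \tau,\ \ D\setminus A .$$
The residuals given the predecessors vanish on $A$ because $\mu_D=0$. They vanish on $C\setminus\{\tau\}$ by (S.3) and (R1). They vanish on $D\setminus A$ by (R2), because $\nu_D=0$. So $I_\pi\subseteq\{s,\tau\}$.

We next show that $r(i\mid S)$ is visible for $i\in\{s,\tau\}$ and every $S\not\ni i$. If $S\cup\{i\}$ contains $C\cup\{s\}$, then (R2) gives $r(i\mid S)=\Sigma_{ii\mid S}\,\nu_i$, which is visible. The other cases follow from (R1), (S.1) and the formulas above.

| Variable | Conditioning set | Residual |
|---|---|---|
| $s$ | $Q\ne\emptyset$ | $1+O(\epsilon^5)$ |
| $\tau$ | $s\notin S$ | $\gamma\lambda(\mathbf 1)+O(\epsilon^5)$ |
| $\tau$ | $s\in S$, $A$ a key | $-m\gamma/2$ |
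| $\tau$ | $s\in S$, $A$ not a key, $Q\ne\{\tau\}$ | $\frac12\epsilon^2\Delta_A\lambda(P\theta)+O(\epsilon^3)$ |

The last entry is visible by (S.2) and $|\Delta_A|\ge\eta$. Hence $I_\pi=\{s,\tau\}$, with the required margin.

### B.4 Observational faithfulness

We check that no partial covariance vanishes. Pairs within $D$ are covered by Lemma 1(d). For a pair within $C$, (S.1) gives $-1/|Q|+O(\epsilon^2)$. Now let $j\in C$ and $d\in D$.

- For $(j,d)$ with $|Q|\ge2$, the value is $\epsilon\rho\lambda(P\theta)+O(\epsilon^2)$.
- For $(j,s)$ with $|Q|\ge2$ and $A$ not a key, it is $-\epsilon^2\Delta_A\lambda(P\theta)+O(\epsilon^3)$.
- For $(j,s)$ with $A$ a key, it is $\gamma\lambda(me_\tau+2\cdot\mathbf 1)+O(\epsilon^5)\ge\gamma$.
- For $(s,d)$ with $Q\ne\emptyset$, it is $\epsilon\rho+O(\epsilon^2)$.

All of these are nonzero. The remaining cases are $(j,s)$ and $(j,d)$ with $Q=\{j\}$, and $(s,d)$ with $Q=\emptyset$. In the last case pick any $j\in C$.

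In each remaining case, $C\setminus\{j\}\subseteq S$. We may therefore replace $X_j$ by
$$\psi=\mathbf 1^\top X_C/(m\gamma)=\xi+2y$$
without affecting whether the partial covariance vanishes. Given $U_A$, conditioning on $X_{C\setminus\{j\}}$ changes the covariances of $\xi$ and $y$ with $(\xi,y,U_d)$ by $O(\epsilon^3)$. Given $U_A$ and $X_{C\setminus\{j\}}$, the four relevant values thus have leading terms
$$\operatorname{Cov}(\psi,X_s)\sim3,\qquad \operatorname{Cov}(\psi,U_d)\sim2\epsilon\rho,$$
$$\operatorname{Cov}(\psi,U_d\mid X_s)\sim\tfrac12\epsilon\rho,\qquad \operatorname{Cov}(X_s,U_d\mid\psi)\sim-\tfrac15\epsilon\rho,$$
each with error $O(\epsilon^2)$. None vanishes. ∎

## C Proof of Proposition 1 for Two Off-Targets

We first build a pair $(K,\mu)$ that has $m$ different explanations with three targets. Lemma 1 then removes all of them except the one indexed by $\tau$.

### C.1 A model with many explanations

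Let $F=\{1,\dots,m\}$, $F'=\{1',\dots,m'\}$, $N=F\cup F'\cup\{s\}$ and $C_j=\{j,j'\}$. Let $E$ be the symmetric matrix on $N$ with zero diagonal, with $E_{jj'}=2$ for each $j$, and with all other entries equal to $1$. Put
$$K=\mathrm{Id}+\eta E,\qquad\Omega=K^{-1}=\mathrm{Id}-\eta E+O(\eta^2).$$
Let $\mu_j=1$, $\mu_{j'}=\eta$, $\mu_s=x/\eta$ and $\nu=\Omega\mu$. We choose $x$ so that
$$\nu_i=\Omega_{ij'}\,\nu_{j'}/\Omega_{j'j'}\qquad\text{for all distinct }i,j\in F.\tag{S.4}$$
By symmetry, this is a single affine equation in $x$. It has the form $1+O(\eta)=(1+O(\eta))x$. So $x=1+O(\eta)$, and
$$\nu_j=\eta+O(\eta^2),\qquad\nu_{j'}=-1+O(\eta),\qquad\eta\nu_s=1+O(\eta).$$

For $T\subseteq F\cup F'$, call $r_{K,\mu}(\cdot\mid T)$ a *forward* residual and $r_{\Omega,\nu}(\cdot\mid T)$ a *backward* residual. First-order expansion gives, for $i\in F$,
$$\begin{aligned}
r_{K,\mu}(s\mid T)&=\eta^{-1}(1+O(\eta)),\\
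r_{K,\mu}(i\mid T)&=1+O(\eta),\\
r_{K,\mu}(i'\mid T)&=\eta\big(1-|T\cap F|-[i\in T]\big)+O(\eta^2),\\
r_{\Omega,\nu}(i'\mid T)&=-1+O(\eta),\\
r_{\Omega,\nu}(i\mid T)&=\eta\big(1-|T\cap F'|-[i'\in T]\big)+O(\eta^2).
\end{aligned}$$
Here $[\cdot]$ is an indicator.

The leading term in the third line vanishes only if $T\cap F=\{j\}$ with $j\ne i$. Given $j$ alone, the forward residuals on $F'$ form the vector $-\eta e_{j'}$. By (R1), the residual at $i'$ is then $\eta^2+O(\eta^3)$ if $j'\in T$, and exactly zero otherwise.

The leading term in the fifth line vanishes only if $T\cap F'=\{j'\}$ with $j\ne i$. Given $j'$ alone, the backward residuals on $F$ form the vector $(-\eta+O(\eta^2))e_j$, by (S.4). The residual at $i$ is then $-\eta^2+O(\eta^3)$ if $j\in T$, and exactly zero otherwise.

Thus all the listed residuals have absolute value at least $\eta^2/2$, apart from two *critical* families, which vanish.

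- **Forward at $i'$:** $T\cap F=\{j\}$, $j\ne i$ and $j'\notin T$. Here $K_{TT}^{-1}\mu_T=e_j$.
- **Backward at $i$:** $T\cap F'=\{j'\}$, $j\ne i$ and $j\notin T$. Here $\Omega_{TT}^{-1}\nu_T=(-1+O(\eta))e_{j'}$, an exact multiple of $e_{j'}$.

### C.2 Construction

For $\chi\in\mathbb R^{F\cup F'}$, let $\mathcal L(\chi)$ be the solution $z\in\mathbb R^N$ of
$$z_F=\chi_F,\qquad(\Omega z)_{F'}=\chi_{F'},\qquad\eta\nu^\top z=0.$$
The matrix of this system is $\mathrm{Id}+O(\eta)$. So for bounded $\chi$, both $z$ and $\Omega z$ equal $(\chi,0)+O(\eta)$.

Let $w=\mathcal L(2\cdot\mathbf 1_F-\mathbf 1_{F'})$. For $t\le k$ and $v\in\{0,1\}$, put
$$\chi^{t,v}_j=\chi^{t,v}_{j'}=[\sigma_j(t)\ne v],\qquad u_{(t,v,\pm)}=\pm\mathcal L(\chi^{t,v}).$$
Let $u_d=0$ for all other $d$. Apply Lemma 1, let $\Sigma=\operatorname{Cov}(Y,U)$, and extend $\mu$ by zero on $D$. Then $\Sigma=\mathrm{Id}+O(\eta)$ and $\|\mu\|\le2/\eta$.

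The vectors $w$ and $u_d$ are orthogonal to $\nu$. Hence
$$\Sigma^{-1}\mu=(\nu,0),\qquad K_A^{-1}\mu_N=\nu\quad\text{for all }A\subseteq D.$$

Write $M_A=K-K_A$. For a key, the two signs cancel and $\bar u=0$. Lemma 1(b) then gives
$$M_A=2\epsilon^4\sum_{t\le k}z^t(z^t)^\top,\qquad z^t=\mathcal L(\chi^t),\qquad\chi^t=\chi^{t,\sigma_\tau(t)}.\tag{S.5}$$

### C.3 The targets

Fix a key $A$. Each $\chi^t$ vanishes at $\tau$ and $\tau'$, so $M_Ae_\tau=0$ and $M_A\Omega e_{\tau'}=0$. Equivalently,
$$K_Ae_\tau=Ke_\tau,\qquad K_A^{-1}e_{\tau'}=\Omega e_{\tau'}.$$
By (R3), the critical residuals with $j=\tau$ remain zero when $K$ is replaced by $K_A$. Take the order
$$\pi:\quad A,\ \ \tau,\ \ F'\setminus\{\tau'\},\ \ s,\ \ F\setminus\{\tau\},\ \ \tau',\ \ D\setminus A .$$
The residuals given the predecessors vanish on $D$, as in B.3. On $F'\setminus\{\tau'\}$, they are critical forward residuals with $j=\tau$. On $F\setminus\{\tau\}$, (R2) turns them into critical backward residuals with $j=\tau$. Hence $I_\pi\subseteq\{s,\tau,\tau'\}$.

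For the margin, consider any conditioning set $S$ and let $A=S\cap D$. Condition on $A$ using (R1). If $s\notin S$, the result is a forward residual for $K_A$. If $s\in S$, then by (R2) it is a backward residual for $K_A$, up to a factor in $[1/2,2]$.

The noncritical residuals change by $O(\epsilon^2)$ and stay visible. It remains to treat the critical forward residuals at $\tau'$ and the critical backward residuals at $\tau$. In both, $j\ne\tau$. We use (R3), together with
$$K_A^{-1}=\Omega+\Omega M_A\Omega+O(\|M_A\|^2).$$

*Suppose $A$ is not a key.* By Lemma 1(a), both residuals equal
$$\epsilon^2\Delta_A(-2+O(\eta))+O(\epsilon^3),$$
which is visible.

*Suppose $A$ is a key.* We have $z^t_j=(\Omega z^t)_{j'}=\chi^t_j$ exactly. By (S.5), the forward and backward residuals are, respectively,
$$2\epsilon^4\sum_t\chi^t_j\,r_{K,z^t}(\tau'\mid T)+O(\epsilon^8),$$
$$2\epsilon^4(1+O(\eta))\sum_t\chi^t_j\,r_{\Omega,\Omega z^t}(\tau\mid T)+O(\epsilon^8).$$
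Since $(\Omega z^t)_{\tau'}=z^t_\tau=0$, the summands satisfy
$$r_{K,z^t}(\tau'\mid T)=\sum_{a\in N\setminus T}K_{\tau'a\mid T}(\Omega z^t)_a=\eta\sum_{a\in(F\cup F')\setminus T}E_{\tau'a}\chi^t_a+O(\eta^2),$$
$$r_{\Omega,\Omega z^t}(\tau\mid T)=\sum_{a\in N\setminus T}\Omega_{\tau a\mid T}\,z^t_a=-\eta\sum_{a\in(F\cup F')\setminus T}E_{\tau a}\chi^t_a+O(\eta^2).$$
The two rightmost sums have nonnegative terms. If $\chi^t_j=1$, each sum is at least $1$: take $a=j'$ in the first and $a=j$ in the second. Such a $t$ exists because $\sigma_j\ne\sigma_\tau$. Both residuals therefore have absolute value at least $\epsilon^4\eta$.

This proves $I_\pi=\{s,\tau,\tau'\}$, with the required margin.

### C.4 Observational faithfulness

Pairs within $D$ are covered by Lemma 1(d). For distinct $a,b\in N$, the partial covariance is $\eta E_{ab}+O(\eta^2)+O(\epsilon^2)$, which is nonzero.

For $a\in N$ and $d\in D$, Lemma 1(c) gives
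$$\Sigma_{ad\mid S}=\epsilon\rho\,r_{K,w}(a\mid T)+O(\epsilon^2),\qquad T=S\cap N.$$
It suffices to show $|r_{K,w}(a\mid T)|\ge\eta^2$. For $a\ne s$, this residual is $2+O(\eta)$ or $-1+O(\eta)$.

For $a=s$, the equation $\nu^\top w=0$ gives $w_s=-m\eta+O(\eta^2)$. Hence
$$r_{K,w}(s\mid T)=-\eta\big(|F'\setminus T|+2|F\cap T|\big)+O(\eta^2).$$
This settles every case except $T=F'$. In that case, split $w$ into its regression on $F'$ and its residual:
$$\begin{aligned}0=\nu^\top w&=\mu_{F'}^\top K_{F'F'}^{-1}w_{F'}+\sum_{j\in F}\nu_j\,r_{K,w}(j\mid F')+\nu_s\,r_{K,w}(s\mid F')\\&=-m\eta+2m\eta+O(\eta^2)+\nu_s\,r_{K,w}(s\mid F').\end{aligned}$$
So $r_{K,w}(s\mid F')=-m\eta^2+O(\eta^3)$, as needed.

Choosing $c_0$ larger than all the exponents obtained in Sections B and C completes the proof of Proposition 1. ∎

## D The Models for Theorem 3

Fix $t\in C$ and $A\subseteq D$, and put $N=C\cup\{s\}$. Take the complete DAG on $N$ with $s$ first and $t$ last. Choose a shift model $(K,\mu)$ on it with targets $\{s,t\}$ that satisfies Assumption 2. Such a model exists by the genericity argument in Step 1 of Theorem 2. By d-separation,
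$$r_{K,\mu}(i\mid T)=0\iff i\in C\setminus\{t\},\ \ s\in T,\ \ t\notin T.$$
In particular, neither $\mu$ nor $\nu=K^{-1}\mu$ has a zero entry.

Choose $w\perp\nu$ such that

- $r_{K,w}(i\mid T)\ne0$ whenever $i\notin T$;
- $w_T^\top K_{TT}^{-1}\mu_T\ne0$ whenever $\emptyset\ne T\ne N$.

Each condition concerns a nonzero linear functional of $w$. So $w$ exists provided that none of these functionals is a multiple of $\nu^\top$. Only $r_{K,w}(i\mid N\setminus\{i\})$ can have full support. It is a multiple of row $i$ of $K^{-1}$, and proportionality to $\nu^\top$ would force $\mu\propto e_i$. This is false, so $w$ exists.

Choose a positive definite $\Gamma$ on $D$ with no vanishing partial covariance, and a generic $a\in\mathbb R^D$. Then all the numbers $\rho=r_{\Gamma,a}(d\mid A')$ are nonzero. The numbers $g(A')=a_{A'}^\top\Gamma_{A'A'}^{-1}a_{A'}$ are distinct, because they are distinct quadratic forms in $a$. For small $\epsilon>0$, put
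$$\Sigma_{NN}=K+\epsilon^2g(A)ww^\top,\qquad\Sigma_{ND}=\epsilon wa^\top,\qquad\Sigma_{DD}=\Gamma,\qquad\mu_D=0.$$

Write a conditioning set as $S=A'\cup T$, with $A'\subseteq D$ and $T\subseteq N$. Given $X_{A'}$, the covariance on $N$ is
$$K'=K-\epsilon^2\big(g(A')-g(A)\big)ww^\top,$$
and $K'\nu=\mu_N$. For sufficiently small $\epsilon$, the following statements hold.

1. **No partial covariance vanishes.** Within $N$ and within $D$, this follows by continuity. For $i\in N$ and $d\in D$, the value is $\epsilon\rho\,r_{K',w}(i\mid T)\ne0$.
2. **Residuals on $D$.** We have $r(d\mid S)=-\epsilon\rho\,w_T^\top(K'_{TT})^{-1}\mu_T$. This vanishes exactly when $T=\emptyset$ or $T=N$.
3. **Residuals on $N$.** If $A'=A$, they equal those of $(K,\mu)$. If $A'\ne A$, none vanishes. The nonzero ones stay nonzero by continuity. By (R3), the zero ones become
$$\epsilon^2\big(g(A')-g(A)\big)\big(w_T^\top K_{TT}^{-1}\mu_T\big)\,r_{K',w}(i\mid T)\ne0.$$

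So the order $A,\ s,\ C\setminus\{t\},\ t,\ D\setminus A$ gives a shift model with targets $\{s,t\}$. It satisfies Assumption 1, and its $f^{\rm obs}$ is faithful to the complete DAG.

Every independence test between nonempty sets has the answer "no". Unless $S\cap D=A$, an invariance test for a nonempty set $Q$ has the answer "yes" exactly when $Q\subseteq D$ and $S\cap N\in\{\emptyset,N\}$. These are the default answers used in the proof of Theorem 3. ∎
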